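# SplineTree: Distribution-Free Histograms Beyond the Dirichlet Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram learned from $N$ samples is distribution-free when the joint law of its bin probabilities does not depend on the data distribution. This property gives exact thresholds in change detection. Known constructions, from Wilks' tolerance limits to QuantTree, yield Beta and Dirichlet laws, so their bins miss the target probabilities by order $N^{-1/2}$. We show that neither the law nor the rate is forced. We present SplineTree, a randomized splitting scheme whose bin probability follows, exactly and for every continuous distribution, a B-spline law with $N-1$ freely chosen knots. It gives distribution-free histograms, with any number of bins, whose error is of order $N^{-1}$. We then prove that this is optimal. Over all randomized learners, the minimax squared error for $K$ equiprobable bins is exactly $2(1-1/K)/((N+1)(N+2))$, and for $K=2$ SplineTree attains it at every $N$. The free knots also improve detection: on long batches, two bins reach the largest power available to any test against local changes of a given shape.

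## 1. Introduction

A change detector is usually configured on a set of stationary data, and it must control its false positive rate (FPR) without knowing their distribution $\phi_0$. Histograms offer a convenient solution. If the true probabilities of the learned bins have a law that is free of $\phi_0$, then so does every statistic of the bin counts, and thresholds can be tabulated once. Boracchi et al. (2018) obtained this property with QuantTree, which cuts the input space at empirical quantiles of randomly chosen coordinates. Frittoli et al. (2022) identified the resulting law as a Dirichlet distribution and used it for online monitoring.

The Dirichlet law has a long history. Wilks (1941) found the Beta law for the mass between order statistics. Wald (1943), Tukey (1947), Fraser (1953) and Kemperman (1956) extended it to increasingly adaptive multivariate partitions, called statistically equivalent blocks; Holcombe (2025) reviews their use in testing. The same law underlies Beta-trees (Walther & Zhao, 2023) and the conditional coverage of split conformal prediction (Vovk, 2012). In the converse direction, Robbins (1944) proved that order statistics are the only continuous symmetric distribution-free upper tolerance limits, and Fraser & Guttman (1956) gave an analytic condition for a region to be distribution-free.

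To our knowledge, every exact construction so far gives each bin a $\mathrm{Beta}(L,N+1-L)$ law or a mixture of such laws. A bin of mean probability $\pi$ then has variance at least $\pi(1-\pi)/(N+2)$. This training error does not average out during monitoring, and it dominates when the stream is long. QuantTree raises a natural question here, since it draws its cuts at random but its law makes no use of that randomness. Can randomization produce other distribution-free laws, and how concentrated can they be?

Our main contribution is SplineTree (Section 3), which realizes every B-spline law with end knots $0$ and $1$ and arbitrary interior knots (Theorem 1). It reduces the error of distribution-free histograms from order $N^{-1/2}$ to order $N^{-1}$ (Theorem 2). We complement it with a converse for all measurable randomized learners, which determines the minimax error exactly (Theorem 3). Section 4 contains these proofs. Section 5 shows that suitable knots give a two-bin histogram optimal local power (Theorem 4).

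We borrow several tools. Refining a dyadic grid until all points are separated is the stopping rule of extendible hashing (Fagin et al., 1979). The link between B-splines and uniform spacings is due to Curry & Schoenberg (1966). Using Ramsey's theorem to make an arbitrary procedure depend only on order is a known lower-bound technique (Moran et al., 1985; Diakonikolas et al., 2024).

## 2. Problem Formulation

The training set $TR$ contains $N\ge1$ i.i.d. samples from an unknown density $\phi_0$ on $\mathbb R^d$.

**Histograms:** a *learner* is a jointly measurable map $h(TR,\omega,\mathbf x)\in\{1,\dots,K\}$, where $\omega$ is a random seed independent of the data. Its bins and their true probabilities are
$$S_k=\{\mathbf x:h(TR,\omega,\mathbf x)=k\},\qquad p_k=P_{\phi_0}(S_k).$$
The learner is *distribution-free* if $\mathbf p=(p_1,\dots,p_K)$ has the same law for all $\phi_0$. Given positive target probabilities $\boldsymbol\pi$, its *risk* is $R(h,\phi_0)=E\|\mathbf p-\boldsymbol\pi\|_2^2$.

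**Batch-wise monitoring:** a batch of $\nu$ samples is summarized by its bin counts $y_1,\dots,y_K$. In stationary conditions these are multinomial given $\mathbf p$, so a distribution-free learner gives exact thresholds for any statistic of the counts. The risk measures the training error seen by such statistics. For example, when $\pi_k=1/K$ the Pearson statistic has null mean $K-1+K(\nu-1)R(h,\phi_0)$.

**Goal:** we ask *i*) which laws of $\mathbf p$ a distribution-free learner can have, and *ii*) how small the risk can be, uniformly in $\phi_0$.

One comment is needed. As in QuantTree, the seed is part of training, and afterwards the histogram is an ordinary partition of $\mathbb R^d$. Tossing a new coin for each monitored sample would match any target trivially, but it would not define a partition.

Throughout, $(D_0,\dots,D_N)$ has the $\mathrm{Dirichlet}(1,\dots,1)$ law of the spacings of $N$ uniform points. Its moments are
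$$E\prod_{j=0}^N D_j^{n_j}=\frac{N!\prod_j n_j!}{(N+\sum_j n_j)!}.\tag{1}$$

## 3. The SplineTree Algorithm

The basic step of SplineTree builds two bins from one coordinate. We map the first coordinate to $(0,1)$ by a fixed increasing bijection and identify each sample with its image. Any score fixed in advance and having a continuous distribution would serve equally well.

Cut $(0,1)$ at the dyadic points, **one at a time**, in the order $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$. Let $\mathcal P_t$ be the partition into $t+1$ *cells* after $t$ cuts. For a finite set $Z$ of distinct points, let $\sigma(Z)$ be the first $t$ at which its points lie in different cells. If $|Z|\ge2$, cut number $\sigma(Z)$ divides a cell containing exactly two points of $Z$. We call them the *last pair* of $Z$. Ties and dyadic values have probability zero and are handled arbitrarily.

**Algorithm 1** SplineTree

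> **Input:** training set $TR$ of $N\ge2$ points; knots $\theta_1,\dots,\theta_{N-1}\in[0,1]$.
> **Output:** bins $S_1,S_2$.
>
> 1. Compute $\mathcal P_{\sigma(TR)}$ and the last pair of $TR$.
> 2. In each cell containing a training point, give the part to the left of that point to $S_1$ and the rest to $S_2$.
> 3. For each empty cell, let $j-1$ be the number of training points to its left, not counting the last pair.
> 4. Give that whole cell to $S_1$ with probability $\theta_j$, and otherwise to $S_2$, independently across cells.

For $N=1$ the algorithm just cuts at the training point.

### 3.1. Distribution of the Bin Probabilities

The number of cells, their masses and their occupancy all depend on $\phi_0$. The law of the total mass given to $S_1$ does not.

**Theorem 1.** *Set $\theta_0=0$ and $\theta_N=1$. For every $\phi_0$, Algorithm 1 yields*
$$p_1\overset{d}{=}\sum_{j=0}^N\theta_jD_j.\tag{2}$$

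The density of (2) is the B-spline with knots $\theta_0,\dots,\theta_N$ (Curry & Schoenberg, 1966). Thresholds can be computed by sampling (2) and then the counts. Knots in $\{0,1\}$ recover the Beta laws.

At the other extreme, let all interior knots equal $\theta$. Then $p_1-\theta\overset d=(1-\theta)D_N-\theta D_0$, and (1) gives
$$E(p_1-\theta)^2=\frac{2-6\theta(1-\theta)}{(N+1)(N+2)}\le\frac{2}{(N+1)(N+2)}.\tag{3}$$
We may also draw $\theta$ at random. Thus every law on $[0,1]$ is within quadratic Wasserstein distance $\sqrt2/(N+1)$ of an exactly distribution-free law.

Applying the split recursively gives any number of bins.

**Theorem 2.** *For all $N$, $K\ge2$ and $\boldsymbol\pi$, there is a distribution-free learner such that, for every $k$,*
$$\big(E(p_k-\pi_k)^2\big)^{1/2}\le\frac{\sqrt2\,\lceil\log_2K\rceil^2}{N}.$$
*For uniform targets the bound can be replaced by $33/N$, whatever $K$ is.*

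### 3.2. Optimality

Let $\mathbf e_1,\dots,\mathbf e_K$ be the vertices of the probability simplex. The next theorem assumes nothing about the shape of the bins or the way they are computed.

**Theorem 3.** *Let $N,d\ge1$ and $K\ge2$.*

*i) For every distribution-free learner, $\mathbf p\overset d=B\,\mathbf e_J+(1-B)\boldsymbol\Theta$, where $J$ is a random label, $\boldsymbol\Theta$ is a random probability vector, and $B\sim\mathrm{Beta}(1,N)$ is independent of $(J,\boldsymbol\Theta)$.*

*ii) Every learner, distribution-free or not, satisfies*
$$\sup_{\phi_0}R(h,\phi_0)\ge\frac{2\min_k\|\mathbf e_k-\boldsymbol\pi\|^2}{(N+1)(N+2)}.$$

*iii) For uniform targets,*
$$\min_h\ \sup_{\phi_0}R(h,\phi_0)=\frac{2(1-1/K)}{(N+1)(N+2)}.\tag{4}$$
*For $K=2$, Algorithm 1 with all interior knots equal to $1/2$ attains this value.*

For two bins, Theorems 1 and 3 describe the distribution-free laws to within one spacing. One spacing must go entirely to a single bin. Once two spacings do so, one to each bin, the remaining mass can be divided according to any law.

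### 3.3. Computational Remarks

After sorting $TR$, one finds the first dyadic cut between each pair of consecutive points. The largest of their indices is $\sigma(TR)$. A monitored sample is located from its leading binary digits and a binary search in $TR$. The coin of a cell can be drawn on its first visit and stored.

The bins are more complex than those of QuantTree. If the mapped coordinate has density at most $M$, a union bound over pairs gives $P(\sigma(TR)\ge2^\ell)\le MN^22^{-\ell-1}$, so there are typically $O(MN^2)$ cells. Theorem 1 needs no such bound.

## 4. Theoretical Analysis

### 4.1. The Spline Law

We write $[a_0,\dots,a_n]G$ for the divided difference of an entire function $G$ at nodes in $[0,1]$, with repetitions allowed. We use three standard facts (de Boor, 2005). The first is Leibniz's rule for an affine factor $f$:
$$[a_0,\dots,a_n](fG)=f(a_0)\,[a_0,\dots,a_n]G+f'\,[a_1,\dots,a_n]G,\tag{5}$$
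where the last term is absent if $n=0$. The others are the contour and Hermite–Genocchi formulas:
$$[a_0,\dots,a_n]G=\frac1{2\pi i}\oint_{|\lambda|=2}\frac{G(\lambda)\,d\lambda}{\prod_j(\lambda-a_j)},\tag{6}$$
$$[\theta_0,\dots,\theta_N]G=\frac1{N!}\,E\,G^{(N)}\Big(\sum_j\theta_jD_j\Big).\tag{7}$$

Fix $N\ge2$ and $s>0$, and put $g(m)=e^{sm}-1$. Cut number $t$ creates two cells, whose masses under $\phi_0$ we call $a_t$ and $b_t$. Let $m_1,\dots,m_{t-1}$ be the masses of the other cells of $\mathcal P_t$, from left to right. Define the polynomial
$$A_t(\lambda)=g(a_t)\,g(b_t)\prod_{i=1}^{t-1}\big(1+\lambda g(m_i)\big).$$

**Proposition 1.** *For every $t\ge1$,*
$$E\big[e^{sp_1}\mathbb 1\{\sigma(TR)=t\}\big]=N!\,s^{-N}\,[\theta_1,\dots,\theta_{N-1}]A_t.$$

*Proof.* We have $\sigma(TR)=t$ exactly when each new cell contains one training point and the other $N-2$ points occupy distinct cells $i_1<\dots<i_{N-2}$ among the rest. Given the occupied cells, there are $N!$ ways to assign the training points to them.

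Consider an occupied cell of mass $m$. We integrate over the position of its training point and change variable to the mass $v$ of the part on its left. The cell contributes the factor $\int_0^m e^{sv}dv=g(m)/s$. An empty cell $i$ contributes $1+\theta_{j(i)}g(m_i)$, where $j(i)=1+\#\{r:i_r<i\}$. The expectation is therefore
$$N!\,s^{-N}g(a_t)g(b_t)\sum_{i_1<\dots<i_{N-2}}\ \prod_{r}g(m_{i_r})\prod_{i\notin\{i_1,\dots,i_{N-2}\}}\big(1+\theta_{j(i)}g(m_i)\big).$$

Now apply (5) to the affine factors of $A_t$, from left to right. Each factor is either evaluated at the current node, or replaced by its slope while we advance to the next node. A term survives only if we advance exactly $N-2$ times. This produces the same sum. □

Each $A_t$ depends on $\phi_0$, but their sum telescopes.

**Proposition 2.** *Uniformly on $|\lambda|=2$,*
$$\sum_{t\ge1}A_t(\lambda)=\frac{e^{s\lambda}-1-\lambda g(1)}{\lambda(\lambda-1)}.$$

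*Proof.* Let $\Psi_t(\lambda)=\prod(1+\lambda g(m))$, where $m$ ranges over the masses of all cells of $\mathcal P_t$. Since $g(a+b)=g(a)+g(b)+g(a)g(b)$,
$$\big(1+\lambda g(a)\big)\big(1+\lambda g(b)\big)-\big(1+\lambda g(a+b)\big)=\lambda(\lambda-1)\,g(a)g(b).$$
Hence $\Psi_t-\Psi_{t-1}=\lambda(\lambda-1)A_t$, with $\Psi_0=1+\lambda g(1)$.

The mapped coordinate has a uniformly continuous distribution function, so the largest cell mass tends to zero. The masses sum to one, and for small $m$ we have $\log(1+\lambda g(m))=s\lambda m+O(m^2)$ uniformly on $|\lambda|=2$. Thus $\Psi_t\to e^{s\lambda}$ uniformly on that circle. Summing over $t$ gives the claim. □

*Proof of Theorem 1.* For $N=1$ both sides of (2) are uniform. For $N\ge2$, we sum Proposition 1 over $t$, which covers all cases because $\sigma(TR)$ is almost surely finite. By (6) and Proposition 2,
$$Ee^{sp_1}=\frac{N!\,s^{-N}}{2\pi i}\oint_{|\lambda|=2}\frac{e^{s\lambda}-1-\lambda g(1)}{\prod_{j=0}^N(\lambda-\theta_j)}\,d\lambda=N!\,s^{-N}\,[\theta_0,\dots,\theta_N]\,e^{s\,\cdot}.$$
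The affine part vanishes because the divided difference has order $N\ge2$. By (7), the right-hand side equals $E\exp(s\sum_j\theta_jD_j)$. Both variables are bounded and their moment generating functions agree for all $s>0$, so their laws coincide. □

### 4.2. Histograms with Many Bins

*Proof of Theorem 2.* Split the labels $\{1,\dots,K\}$ recursively into nearly equal halves. This gives a binary tree of depth $r=\lceil\log_2K\rceil$. Let $\pi(V)$ be the total target probability of a node $V$. Take disjoint subsamples of $TR$, of sizes $N_1,\dots,N_r$ fixed below.

The root receives the region $\mathbb R^d$. At level $l$, consider an internal node $V$ of depth $l-1$ with first child $V'$. Run Algorithm 1 on the $n$ points of subsample $l$ that fall in the region of $V$, with fresh coins and all interior knots equal to $\theta=\pi(V')/\pi(V)$. Intersect its two bins with that region to obtain the regions of the children. If $n=0$, give the whole region to $V'$.

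Condition on the earlier levels. The counts $n$ are multinomial, with the region masses as probabilities. Given the counts, the points in different regions are independent, and in each region they are i.i.d. from a density. By Theorem 1, the fractions $q$ of mass given to the first children are independent, with laws depending only on $n$ and $\theta$. By induction on $l$, the learner is distribution-free.

Let $w$ be the mass of the region of $V$ and set $\Delta=w(q-\theta)$. The upper bound in (3) also holds for $n=0$. Since $n\sim\mathrm{Bin}(N_l,w)$,
$$E[\Delta^2\mid w]\le\sum_{n=0}^{N_l}\binom{N_l}{n}\frac{2\,w^{n+2}(1-w)^{N_l-n}}{(n+1)(n+2)}\le\frac{2}{(N_l+1)(N_l+2)}.$$
If $w-\pi(V)=\delta$, the errors of the two children are $\theta\delta+\Delta$ and $(1-\theta)\delta-\Delta$. Let $V_l$ be the node of depth $l$ on the path to label $k$. Unrolling this recursion and applying Minkowski's inequality gives
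$$\big(E(p_k-\pi_k)^2\big)^{1/2}\le\sqrt2\sum_{l\ge1}\frac{\pi_k}{\pi(V_l)\,(N_l+1)}.$$

The choice $N_l=\lfloor N/r\rfloor$ gives the first bound. For uniform targets, $\pi_k/\pi(V_l)\le2^{1-(r-l)}$. Take $N_l=\lfloor\gamma2^{-(r-l)/2}N\rfloor$ with $\gamma=1-2^{-1/2}$. These sizes sum to at most $N$, and the bound becomes $2\sqrt2/(\gamma^2N)<33/N$. □

### 4.3. The Converse

Fix any learner. We may assume that it first shuffles its input, since this does not change the law of $\mathbf p$. We construct data at rapidly decreasing scales, on which the learner cannot resolve the scales finer than those it has observed.

**Proposition 3.** *There are random points $X_1,X_2,\dots\in[0,1]^d$ and a random sequence $\xi$ with the following properties.*

*a) Given $\xi$, the $X_i$ are independent and have densities.*

*b) For $i_1<\dots<i_n$, swapping the last two entries of $(X_{i_1},\dots,X_{i_n})$ preserves its law.*

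*c) If $i_1<\dots<i_N<l<i$, the histogram trained on $X_{i_1},\dots,X_{i_N}$ puts $X_l$ and $X_i$ in different bins with probability at most $2/l$.*

*Proof.* Define
$$\rho(r)=\sup_{\|\boldsymbol\delta\|_\infty\le r}\int_{[0,1]^{d(N+1)}}P_\omega\big(h(T,\omega,\mathbf x+\boldsymbol\delta)\ne h(T,\omega,\mathbf x)\big)\,dT\,d\mathbf x.$$
Continuity of translations in $L^1$ and dominated convergence give $\rho(r)\to0$ as $r\to0$. Set $\varepsilon_1=1/2$, and successively choose $0<\varepsilon_l\le\varepsilon_{l-1}/2$ such that
$$\varepsilon_{l-1}^{-d(N+1)}\rho(2\varepsilon_l)\le1/l.\tag{8}$$
Let all the vectors $\xi_m$ and $\xi_m^{(i)}$ be independent and uniform on $[0,1]^d$. Put $\xi=(\xi_m)_m$ and
$$W_i=\sum_{m<i}\varepsilon_m\xi_m,\qquad X_i=W_i+\sum_{m\ge i}\varepsilon_m\xi^{(i)}_m.$$
Property a) is immediate.

For b), let $a=i_{n-1}$ and $b=i_n$. The differences $X_a-W_a$ and $X_b-W_a$ are i.i.d., and they are independent of $(W_a,X_{i_1},\dots,X_{i_{n-2}})$.

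For c), write $T=(X_{i_1},\dots,X_{i_N})$. Condition on all the uniform vectors except $\xi^{(i_1)}_{i_1},\dots,\xi^{(i_N)}_{i_N}$ and $\xi_{l-1}$. The $N+1$ entries of $(T,W_l)$ become independent and uniform on cubes of side at least $\varepsilon_{l-1}$. So $(T,W_l)$ has density at most $\varepsilon_{l-1}^{-d(N+1)}$. For any $i'\ge l$, the vector $X_{i'}-W_l$ is independent of $(T,W_l)$ and has sup norm at most $2\varepsilon_l$. By (8), $X_{i'}$ and $W_l$ fall in different bins with probability at most $1/l$. Apply this to $i'=l$ and $i'=i$. □

**Proposition 4.** *There are random probability vectors $\mathbf q_0,\dots,\mathbf q_N$, jointly independent of $(D_j)_j$, and a sequence of random densities $\phi^{(L)}$, such that the law of $\mathbf p$, averaged over $\phi_0=\phi^{(L)}$, converges weakly to the law of $\sum_jD_j\mathbf q_j$. Moreover, $\mathbf q_N$ is almost surely a vertex, and*
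$$E\mathbf q_N=E\mathbf q_{N-1},\qquad E\langle\mathbf q_j,\mathbf q_N\rangle=E\langle\mathbf q_j,\mathbf q_{N-1}\rangle\quad(j<N).\tag{9}$$

*Proof.* A *word* is a finite string over $\{*,1,\dots,K\}$ with exactly $N$ stars. The stars delimit $N+1$ gaps, numbered $0,\dots,N$. Given a word $w$ of length $n$ and indices $i_1<\dots<i_n$, train the learner on the points $X_{i_r}$ with $w_r=*$. Let $c_w(i_1,\dots,i_n)$ be the probability that every other $X_{i_r}$ falls in bin $w_r$.

Ramsey's theorem (Ramsey, 1930) states that every finite colouring of the $n$-subsets of an infinite set is constant on the $n$-subsets of some infinite subset. Apply it successively to the countably many colourings $\lfloor m\,c_w\rfloor$, over all words $w$ and integers $m\ge1$, and take a diagonal subsequence. We obtain an infinite set $I$ and numbers $c(w)$ such that, for every $w$,
$$c_w(i_1,\dots,i_n)\to c(w)\quad\text{as }i_1\to\infty,\text{ uniformly over }i_1<\dots<i_n\text{ in }I.$$

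*The vectors $\mathbf q_j$.* Choose $I_L\subset I$ with $(N+1)L+N$ elements, all larger than $L$. Train on the points indexed by every $(L+1)$-th element of $I_L$, which leaves $L$ points in each gap. Let $\mathbf q_j^{(L)}$ be the vector of bin frequencies in gap $j$, and let $(\mathbf q_0,\dots,\mathbf q_N)$ be a subsequential weak limit.

For $\mathbf u\in\mathbb R^K$, expand $\prod_j\langle\mathbf u,\mathbf q_j^{(L)}\rangle^{n_j}$ as an average over choices of $n_j$ points from each gap $j$. The fraction of choices with a repeated point tends to zero. Hence
$$E\prod_{j=0}^N\langle\mathbf u,\mathbf q_j\rangle^{n_j}=\sum_wc(w)\prod_{r:\,w_r\ne *}u_{w_r},\tag{10}$$
where the sum is over the words with $n_j$ labels in gap $j$ for every $j$.

Taking $\mathbf u=\mathbf e_k$ in (10) and using property c), we get $E\|\mathbf q_N\|^2=\sum_kc(*\cdots*kk)=1$. So $\mathbf q_N$ is a vertex. By property b), $c(w)$ is unchanged when a final $*k$ is replaced by $k*$. This moves a single label from gap $N$ to gap $N-1$. Applied to words with one label $k$, or with two labels both equal to $k$, it gives (9).

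*The densities $\phi^{(L)}$.* Let $\phi^{(L)}$ be the average, over $i\in I_L$, of the conditional densities of $X_i$ given $\xi$. The moment $E\langle\mathbf u,\mathbf p\rangle^\nu$ is the expected product of the weights $u_k$ of the bins of $\nu$ test points. Drawing $N+\nu$ points from $\phi^{(L)}$ amounts to drawing $N+\nu$ uniform indices in $I_L$, which are distinct with probability tending to one. Given distinct indices, property a) shows that the points are distributed as the corresponding $X_i$. All interleavings of training and test indices are equally likely. By (10), and then by (1),
$$E\langle\mathbf u,\mathbf p\rangle^\nu\ \longrightarrow\ \binom{N+\nu}{N}^{-1}\sum_{n_0+\dots+n_N=\nu}E\prod_j\langle\mathbf u,\mathbf q_j\rangle^{n_j}=E\Big\langle\mathbf u,\sum_jD_j\mathbf q_j\Big\rangle^{\nu}.$$
On the simplex, convergence of all moments implies weak convergence. □

*Proof of Theorem 3.* i) For a distribution-free learner the sequence of laws in Proposition 4 is constant, so $\mathbf p\overset d=\sum_jD_j\mathbf q_j$. Take $B=D_N$, $\mathbf e_J=\mathbf q_N$ and $\boldsymbol\Theta=\sum_{j<N}D_j\mathbf q_j/(1-D_N)$. The required independence holds because $D_N$ is independent of $(D_j/(1-D_N))_{j<N}$.

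ii) Put $\boldsymbol\eta_j=\mathbf q_j-\boldsymbol\pi$ and $\mathbf z=\sum_{j<N}\boldsymbol\eta_j$. The largest risk is at least the risk averaged over $\phi^{(L)}$. Letting $L\to\infty$ and using (1),
$$(N+1)(N+2)\sup_{\phi_0}R(h,\phi_0)\ \ge\ E\|\mathbf z+\boldsymbol\eta_N\|^2+\sum_{j=0}^NE\|\boldsymbol\eta_j\|^2.$$
By (9), $E\langle\mathbf z,\boldsymbol\eta_N\rangle=E\langle\mathbf z,\boldsymbol\eta_{N-1}\rangle$. The right-hand side therefore equals
$$2E\|\boldsymbol\eta_N\|^2+E\|\mathbf z+\boldsymbol\eta_{N-1}\|^2+\sum_{j<N-1}E\|\boldsymbol\eta_j\|^2.$$
Since $\mathbf q_N$ is a vertex, this is at least $2\min_k\|\mathbf e_k-\boldsymbol\pi\|^2$.

iii) For uniform targets $\|\mathbf e_k-\boldsymbol\pi\|^2=1-1/K$, so ii) gives the lower bound in (4). For $K=2$, equation (3) with $\theta=1/2$ shows that Algorithm 1 attains it.

For general $K$, attach an independent uniform label to every dyadic interval. Give each point $x$ the label of its cell in $\mathcal P_{\sigma(TR\cup\{x\})}$. Let $x,x'$ be two test points. If they use the same interval, then at step $\sigma(TR\cup\{x\})$ they are the only unseparated pair, so they are the last pair of $TR\cup\{x,x'\}$. Conversely, if they are the last pair, then $TR\cup\{x\}$ and $TR\cup\{x'\}$ become separated at the same step, while $x$ and $x'$ still share a cell. By exchangeability this event has probability $\binom{N+2}2^{-1}$. Outside it, the two labels are independent. Thus, for every $\phi_0$,
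$$R(h,\phi_0)=P\big(h(x)=h(x')\big)-\frac1K=\Big(1-\frac1K\Big)\binom{N+2}{2}^{-1}.\qquad\square$$

## 5. Comparison with Beta Histograms

### 5.1. Accuracy

With all interior knots equal to $1/2$, we have $2p_1-1\overset d=D_N-D_0$. Write the $D_j$ as normalized independent exponentials $E_j$. The variables $|E_N-E_0|$ and $2\min(E_0,E_N)$ are independent standard exponentials with sum $E_0+E_N$. Hence $|2p_1-1|\sim\mathrm{Beta}(1,N)$, that is,
$$P\big(|p_1-\tfrac12|>\epsilon\big)=(1-2\epsilon)^N,\qquad0\le\epsilon\le\tfrac12.$$

| $\epsilon$ | SplineTree (exact) | Median split (normal approximation) |
|---|---|---|
| 0.05 | 29 | 380 |
| 0.01 | 149 | 9,600 |
| 0.001 | 1,497 | 960,000 |

Table 1: Training samples needed for $|p_1-1/2|\le\epsilon$ to hold with probability $0.95$.

### 5.2. Detection Power

Equal knots interleave the two bins finely, so smooth changes barely move their probabilities. For detection, the knots should follow the shape of the change, like the scores of a rank test (Hájek & Šidák, 1967). The null variance in (2) then depends on the spread of the knots. A Beta histogram instead pays about $\pi(1-\pi)/N$, however its bins are arranged.

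Fix $\phi_0$, and let $v(\mathbf x)$ be the distribution function of the first coordinate evaluated at $[\mathbf x]_1$. Let $\psi\ne0$ be continuous on $[0,1]$, with $\int\psi=0$. Consider the local change
$$\phi_1=\big(1+N^{-1/2}\psi(v)\big)\phi_0,$$
and the level-$\alpha$ test that rejects for large $y_1$. We let $N\to\infty$ and $\nu/N\to\infty$, so that the training set is the bottleneck. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4.** *Take $\theta_j=\frac12+c\,\psi(j/N)$ for $1\le j<N$, with $c=1/(2\max|\psi|)$. The power of SplineTree tends to $\Phi(\|\psi\|_2-z_\alpha)$. No test with FPR at most $\alpha$ for every stationary density has larger limiting power, even if it uses all the raw data.*

*If instead $p_1\sim\mathrm{Beta}(L,N+1-L)$ with $L/N\to\pi\in(0,1)$, the limiting power is at most $\Phi(b-z_\alpha)$, where*
$$b=\max_{A\subset[0,1],\ |A|=\pi}\frac{\int_A\psi}{\sqrt{\pi(1-\pi)}}<\|\psi\|_2.$$

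*Proof.* For any histogram,
$$P_{\phi_1}(S_1)=p_1+N^{-1/2}\int_{S_1}\psi(v)\,\phi_0.\tag{11}$$
Under either hypothesis, $y_1/\nu$ estimates the probability of $S_1$ with error $o_P(N^{-1/2})$.

For SplineTree, Theorem 1 and the central limit theorem for weighted exponentials give $\sqrt N(p_1-Ep_1)\Rightarrow\mathcal N(0,c^2\|\psi\|_2^2)$. To evaluate the integral in (11), we use three facts.

- A stationary test point $x$ lies in an occupied cell exactly when it belongs to the last pair of $TR\cup\{x\}$. So the occupied cells have expected total mass $2/(N+1)$.
- Since $\sigma(TR)\ge N-1$, the largest cell mass tends to zero. So does the variance of the integral over the coins, given $TR$.
- By the Glivenko–Cantelli theorem, the knot used at a point $\mathbf x$ of an empty cell tends uniformly to $\frac12+c\,\psi(v(\mathbf x))$.

The integral therefore tends in probability to $\int(\frac12+c\psi)\psi=c\|\psi\|_2^2$. The standardized shift is $\|\psi\|_2$, which gives the stated power.

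For optimality, any valid test has level $\alpha$ when both the training set and the batch come from $\phi_1$. This null differs from the alternative only in the training set. Their log-likelihood ratio is asymptotically normal, with variance $\|\psi\|_2^2$ and means $\pm\|\psi\|_2^2/2$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\|\psi\|_2-z_\alpha)$.

For a Beta histogram, $\sqrt N(p_1-Ep_1)\Rightarrow\mathcal N(0,\pi(1-\pi))$. The integral in (11) is at most $\max_{|A|=p_1}\int_A\psi$, and $p_1\to\pi$ in probability. This gives the bound with $b$. Finally, $b\le\|\psi\|_2$ by Cauchy–Schwarz. Equality would make $\psi$ proportional to $\mathbb 1_A-\pi$, which continuity rules out. □

For example, $\psi(v)=v-\frac12$ gives $\|\psi\|_2^2=1/12$ and $b^2\le1/16$. A two-bin Beta histogram then has efficiency at most $3/4$, while SplineTree has efficiency one.

## 6. Conclusions

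Distribution-free histograms need not have a Dirichlet law. Randomization at training time realizes every B-spline law with end knots $0$ and $1$, and it reduces the error of the bin probabilities to the optimal order $1/N$. For two equiprobable bins, SplineTree is minimax among all learners at every sample size.

Two questions remain open. We do not know whether, apart from atoms at $0$ and $1$, every distribution-free two-bin law is a mixture of the laws (2). For $K\ge3$, Theorem 2 has the optimal order in $N$, but we have not determined the best dependence on $K$ among distribution-free learners.
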